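# Does it help to watch the horse? Purely quantum covert channels in audited systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can entanglement open a covert channel in a classical system whose every message is audited? Without an auditor, it is known that entanglement cannot create a channel from nothing. We show that it can do so when the log must resemble that of innocent classical users. Over $n$ consecutive sessions of a finite system, classical conspirators can pass $n^{\alpha+o(1)}$ bits undetected, where $\alpha$ is always $0$, $1/2$ or $1$. With entanglement, every rational $\alpha\in[0,1]$ occurs, even on systems whose classical exponent is $0$. In one small example, entanglement leaks a linear number of bits with an exactly innocent log, while a classical attack with such a log leaks nothing. It is undecidable whether the entangled exponent is $0$ or $1$. In our examples the innocent users share a random seed which is not logged. This is necessary: for independent innocent users the two exponents agree.

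## I. Introduction

Imagine that you run a system used by two processes, Alice and Bob, and that you suspect Alice of wanting to pass secrets to Bob. You cannot cut every path between them, so you log every message and compare the log with what innocent users would produce. You have proved that, whatever key they agreed beforehand, they cannot communicate without leaving evidence. Does your proof survive if they were delivered to you entangled?

There is reason to hope so. Mestel [1] introduced the entangled capacity of a classical interactive system, and showed that it vanishes whenever the classical capacity does. In his terminology, there are no 'purely quantum' covert channels. In that model, however, Alice and Bob do not mind being noticed. We ask what happens when they do.

It turns out that purely quantum channels then exist. Suppose that Alice and Bob hold copies of a random $2\times2$ table of bits, whose row and column sums are spot-checked. Sometimes Alice is asked for the grand total, which she may compute by rows or by columns, and the total is forwarded to Bob. Classically this tells him nothing, since he knows it already. With two EPR pairs, he learns which way she added it up, and the log has exactly the same distribution as before.

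We can also ask how much can be leaked in $n$ sessions if a small chance of detection is tolerated. For classical conspirators we find three regimes, up to logarithmic factors: a constant, the $\sqrt n$ of the familiar 'square root law', and $n$. Our main result is that entanglement destroys this classification. For every rational $\alpha\in(0,1]$ there is a finite classical system, with classical innocent users sharing a seed, on which classical conspirators can leak $O(\log n)$ bits and entangled conspirators can leak between $\Omega(n^\alpha)$ and $O(n^\alpha\log n)$.

### Overview

Section II fixes notation. In Section III we define audited channels, prove the classical trichotomy (Theorem 3), and show that entanglement does not change the exponent when the innocent users are independent (Theorem 4). In Section IV we associate a channel to a constraint system and analyse the table example (Theorem 8). In Section V we show how to hide any constraint system from the auditor, and use this to obtain every rational exponent (Theorem 13). In Section VI the same construction gives undecidability (Theorem 15). Section VII discusses defences and open questions.

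### Related work

The closest work is [1], whose model of systems we use. The watchful warden is due to Simmons [2], and the statistical definition of undetectability follows Cachin [3]. The square root law for memoryless channels is developed in [4]–[6], and Theorem 3 is an interactive analogue of those results.

Entanglement is known to improve $\sqrt n$ to $\sqrt n\log n$ on certain *quantum* channels [7], [8], and it has been used for steganography over quantum channels [9]. For classical channels with state, Yao and Jafar show that it can make the zero-error capacity positive [10]. Crépeau, Salvail, Simard and Tapp show that it can break classically secure two-prover commitments [11]. We know of no earlier work in which it changes the exponent of covert throughput in a classical system.

Several of our tools are borrowed. The table is the Mermin–Peres square [12], [13]. Games from constraint systems are due to Cleve and Mittal [14], and our handling of approximate relations is the usual one from self-testing (see for instance [15]). The hiding construction adapts zero-knowledge techniques [16], [17], which Mastel and Slofstra developed for entangled provers [18], together with the 'or' trick of Feige, Lapidot and Shamir [19].

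## II. Preliminaries

### A. Interactive channels

An *interactive channel* $\mathcal C$ [1] runs for a fixed number of rounds, with finite alphabets. In each round Alice and Bob each send it a message. Each then receives a reply, the pair of replies being drawn from a distribution which depends on all the messages so far.

We call one complete run a *session*. Its *trace* lists all messages sent and received, and a party's *view* is that party's part of the trace. If Alice and Bob follow deterministic strategies $f$ and $g$, we write $P_{f,g}$ for the law of the trace and $Q_{f,g}$ for the law of Bob's view.

### B. Entanglement and information

All Hilbert spaces are finite-dimensional. We use purification and Naimark dilation to make states pure and measurements projective. On the maximally entangled state of dimension $d$ we have $\langle A\otimes B^T\rangle=\operatorname{tr}(AB)/d$.

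If $A_i$ and $B_i$ are contractions on Alice's and Bob's spaces, then moving one factor at a time gives
$$\|B_1\cdots B_r\psi-A_r\cdots A_1\psi\|\le\sum_i\|B_i\psi-A_i\psi\|.\tag{1}$$

We use the following standard facts [20]. Let $K$ be uniform on $M$ values, and let $B$ be everything Bob holds. If he can guess $K$ with probability $s$, then Fano's inequality gives
$$s\log M\le I(K;B)+1.\tag{2}$$
Local operations and independent randomness do not increase $I(K;B)$. Handing Bob a classical value $X$ increases it by at most $H(X|B)$. If $X$ is a bit which some measurement of $B$ predicts with error at most $e$, then $H(X|B)\le h(e)$. Here $h$ is the binary entropy on $[0,1/2]$ and is $1$ thereafter, so it is concave and non-decreasing.

Finally, suppose that each of $n$ sessions independently delivers Alice's input bit with probability $q$, and otherwise erases it. If $nq\to\infty$, she can send $(1-o(1))nq$ bits with vanishing error. She does so by sending random linear combinations of them, chosen by a shared key.

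## III. Audited channels

### A. Definition

Innocent users are classical, but they may share a random seed, as two replicas of a service would.

**Definition 1.** A *cover* for $\mathcal C$ is a mixture $P$ of the laws $P_{f,g}$, and the pair $(\mathcal C,P)$ is an *audited channel*. The cover is *independent* if it can be produced by two randomised strategies with no shared randomness. An *alarm* is a trace $t$ with $P(t)=0$.

An *attack* uses $n$ sessions, run one after another, with the channel starting afresh each time. Alice knows a secret $k\in\{1,\dots,M\}$. In a classical attack she and Bob share an arbitrary random key. In an entangled attack they may also share an arbitrary quantum state. Neither resource depends on $k$, and both parties may keep memory between sessions. At the end Bob privately guesses $k$. The auditor sees all $n$ traces and nothing else.

**Definition 2.** An attack is *$\delta$-covert* if, for every $k$, the law of the $n$ traces is within total variation distance $\delta$ of $P^{\otimes n}$. It is *perfectly covert* if this holds with $\delta=0$.

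Let $\ell_\delta(n)$ be the largest $\log M$ for which some $\delta$-covert classical attack has guessing error at most $\delta$ for every $k$. Define $\ell^*_\delta(n)$ likewise for entangled attacks. The *classical exponent* is $\alpha$ if
$$\lim_{n\to\infty}\frac{\log(2+\ell_\delta(n))}{\log n}=\alpha\qquad\text{for every }\delta\in(0,1/2).$$
The *entangled exponent* is defined in the same way from $\ell^*_\delta$.

Throughout, $\delta\in(0,1/2)$ is fixed, and implied constants may depend on $\delta$ and on the audited channel. Bob receives only $O(n)$ bits, so (2) gives $\ell_\delta(n)\le\ell^*_\delta(n)=O(n)$.

We say that an audited channel is *purely quantum* if Bob's final state is independent of $k$ in every perfectly covert classical attack, but not in every perfectly covert entangled attack.

### B. The classical trichotomy

Let $\mathcal F$ be the set of pairs $(f,g)$ which have positive weight in some expression of $P$ as a mixture. Let $\mathcal S$ be the set of pairs which never cause an alarm, so that $\mathcal F\subseteq\mathcal S$. Call a set of pairs *silent* if, on that set, $Q_{f,g}$ depends only on $g$.

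**Theorem 3.** *Every audited channel has classical exponent $1$, $1/2$ or $0$. More precisely:*

1. *If $\mathcal F$ is not silent, then $\ell_\delta(n)=\Theta(n)$, and this order is achieved by perfectly covert attacks.*
2. *If $\mathcal F$ is silent and $\mathcal S$ is not, then $\ell_\delta(n)$ is $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.*
3. *If $\mathcal S$ is silent, then $\ell_\delta(n)=O(\log n)$.*

*In cases 2 and 3, perfectly covert classical attacks leak nothing.*

*Proof.* For the lower bounds, take $(f,g)$ and $(f',g)$ in the relevant set with $Q_{f,g}\ne Q_{f',g}$. The key marks each session as active independently with probability $q$. In an active session Bob plays $g$, and Alice chooses between $f$ and $f'$ by adding a code bit to a fresh key bit. The active sessions form a memoryless channel of positive capacity, so they carry $\Omega(nq)$ bits with vanishing error when $nq\to\infty$. For every secret, their traces are independent with law $P'=(P_{f,g}+P_{f',g})/2$.

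In case 1 we have $P=qP'+(1-q)P''$ for some constant $q>0$ and some cover $P''$, and we play $P''$ in the other sessions. In case 2 we play $P$ in the other sessions. Since $P'$ is supported within $P$, each session then has $\chi^2$-divergence $O(q^2)$ from $P$. The attack is therefore $\delta$-covert if $q$ is a small enough multiple of $1/\sqrt n$.

For the upper bounds, include all private coins in the key. Given the key, the secret and the past, session $i$ is played with a deterministic pair $(f_i,g_i)$, and Bob knows $g_i$. Fix a silent set, call a session *bad* if its pair lies outside that set, and let $N$ be the number of bad sessions.

Suppose that $\Pr[N>m]\le1/2$ for every secret. Tell Bob before each session whether it is bad, and stop just before playing the $(m+1)$th bad session. He still guesses correctly with probability at least $1/2-\delta$. The announcements have total entropy $O((m+1)\log n)$, and his views in bad sessions contribute $O(m)$ bits. His other views contribute nothing, because their conditional laws are determined by $g_i$. Hence (2) gives $\log M=O((m+1)\log n)$. It remains to find $m$.

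In case 3 we use the silent set $\mathcal S$. Each bad session causes an alarm with conditional probability at least some constant $c>0$. So $\Pr[N>m]\le\delta+(1-c)^m$, and a constant $m$ suffices.

In case 2 we use $\mathcal F$. It consists of the pairs whose laws lie in the smallest face of the polytope of covers containing $P$. Faces of polytopes are exposed, so there is a function $\beta$ on traces whose mean under $P_{f,g}$ is $0$ on $\mathcal F$ and at least $1$ elsewhere. Let $Z$ be the sum of $\beta$ over the $n$ traces.

Under $P^{\otimes n}$, $Z$ has mean zero and variance $O(n)$. Under the attack, therefore, $\Pr[Z>\lambda\sqrt n]\le\delta+O(\lambda^{-2})$. Also under the attack, $Z$ is the sum of a martingale of variance $O(n)$ and conditional means which total at least $N$. Hence
$$\Pr[N>2\lambda\sqrt n]\le\delta+O(\lambda^{-2}),$$
and $m=O(\sqrt n)$ suffices.

Finally, a perfectly covert attack has $\mathbb E Z=0$, so it uses only pairs in $\mathcal F$. If $\mathcal F$ is silent, the joint law of the key and Bob's views is then independent of $k$. ∎

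When the probabilities are rational, the three cases can be distinguished by linear programming.

For an example of case 2, let the channel give Alice a uniform $x\in\mathbb F_2^3$ and Bob an independent uniform $y\in\{1,2,3\}$. They answer with bits $a$ and $b$, and $a$ is forwarded to Bob. Innocent users share a uniform $g\in\mathbb F_2^3$ and answer $a=\operatorname{maj}(x+g)$ and $b=g_y$. For each $(x,y)$ their bits are unbiased, and $a+b=x_y$ with probability $3/4$.

For each $g$, the majority rule satisfies this equation with overall probability $3/4$, and every other rule for Alice does worse. So $\mathcal F$ is silent. On the other hand no answers cause an alarm, so $\mathcal S$ is not.

This channel is already purely quantum. The entangled random access code [21] produces unbiased bits which satisfy the equation with probability $(1+1/\sqrt3)/2$ for each $(x,y)$. Alice and Bob can use it in each session with probability $\sqrt3/2$, and otherwise let $a$ be a padded message bit and $b$ a random bit. This reproduces $P$ exactly and raises the exponent from $1/2$ to $1$. We will see that entanglement can also raise it from $0$, where classical conspirators cannot signal at all without risking an alarm.

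### C. Independent users

First we show that the shared seed is essential.

**Theorem 4.** *If the cover is independent, then the classical and entangled exponents are both $0$ or both $1$, and the audited channel is not purely quantum.*

*Proof.* We may assume that $\mathcal F$ is silent. Call a message *legal* if the innocent strategy sends it with positive probability, given the sender's view of the session so far. Every pair of deterministic strategies using only legal messages lies in $\mathcal F$, and every trace containing an illegal message is an alarm.

Given a $\delta$-covert entangled attack, let each party replace illegal messages by legal ones. They can do this locally, and it affects the run with probability at most $\delta$. We claim that Bob now learns nothing. This is an instance of the zero-capacity theorem of [1], but we give a direct argument to allow for Bob's final measurement.

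Fix Bob's complete view $t$, including the outcome of that measurement. Let $B_t$ be the positive operator for his producing the outputs in $t$ on receiving the replies in $t$. Define $A^k_s$ similarly for each partial view $s$ of Alice. We may assume that $\langle I\otimes B_t\rangle>0$. Summing $A^k_s$ over Alice's last message gives the operator for her preceding view. Hence
$$\sigma_k(s)=\langle A^k_s\otimes B_t\rangle/\langle I\otimes B_t\rangle$$
defines a classical randomised strategy for Alice, which uses only legal messages.

The probability of $t$ is $\langle I\otimes B_t\rangle$ times the probability that Bob gets the replies in $t$ when he plays a legal deterministic strategy consistent with $t$ against $\sigma_k$. Since $\mathcal F$ is silent, this does not depend on $k$.

Thus $1-2\delta\le1/M$, and so $\ell^*_\delta(n)=O(1)$. A perfectly covert attack is unchanged by the replacement, so it leaks nothing. ∎

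## IV. Purely quantum channels

### A. Channels from constraint systems

**Definition 5.** A *constraint system* $\Gamma$ consists of a finite set of $\mathbb F_2$-valued variables, a family of non-empty subsets called *contexts* which cover the variables, and a set $R_c\subseteq\mathbb F_2^c$ for each context $c$. A *solution* is an assignment whose restriction to each $c$ lies in $R_c$. The system is *forked* if two contexts $c_1,c_2$ are distinguished.

**Definition 6.** For forked $\Gamma$, the two-round channel $\mathcal C_\Gamma$ does one of the following, each with probability $1/3$.

1. *Check.* It sends Alice a uniform context $c$ and Bob a uniform $v\in c$.
2. *Fork check.* It sends Alice the symbol $\star$ and Bob a uniform $v\in c_1\cup c_2$.
3. *Delivery.* It sends $\star$ to both.

Bob answers a variable with a bit. Alice answers a context $c$ with some $a\in\mathbb F_2^c$. She answers $\star$ with a choice $w\in\{1,2\}$ and some $a\in\mathbb F_2^{c_w}$. In a delivery, the channel then sends Bob the parity $\sum_v a_v$. There are no other replies.

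Our covers for $\mathcal C_\Gamma$ will always have the following form. The innocent users answer according to a shared random solution of $\Gamma$, and Alice chooses $w$ uniformly. Thus a violated constraint or a disagreement about a variable is an alarm. So is a malformed answer, which the channel reads as a fixed default.

**Lemma 7.** *If every solution of $\Gamma$ has the same parity on $c_1$ as on $c_2$, then $\mathcal S$ is silent.*

*Proof.* Let $(f,g)\in\mathcal S$. The checks force $g$ to be a solution. The fork checks force $f(\star)=(w,g|_{c_w})$ for some $w$. The delivered parity is therefore determined by $g$. ∎

### B. A table that does not add up

Let $\Gamma_\square$ have four cell variables $x_{ij}$, two row sums $r_i$ and two column sums $s_j$. Four contexts impose
$$r_i=x_{i1}+x_{i2},\qquad s_j=x_{1j}+x_{2j}.$$
The contexts $c_1=\{r_1,r_2\}$ and $c_2=\{s_1,s_2\}$ are unconstrained. The cover uses a uniformly random solution.

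**Theorem 8.** *On this audited channel, perfectly covert classical attacks leak nothing, and $\ell_\delta(n)=O(\log n)$. With a key and two EPR pairs per session, a perfectly covert attack sends $(1-o(1))n/3$ bits with vanishing error.*

*Proof.* Every solution has $r_1+r_2=s_1+s_2$, so the classical claims follow from Lemma 7 and Theorem 3.

Represent a bit $b$ by the eigenvalue $(-1)^b$, and assign Pauli observables as follows:
$$\begin{array}{cc|c}
x_{11}=Z\otimes I&x_{12}=I\otimes Z&r_1=Z\otimes Z\\
x_{21}=I\otimes X&x_{22}=X\otimes I&r_2=X\otimes X\\ \hline
s_1=Z\otimes X&s_2=X\otimes Z&
\end{array}$$
These are real and symmetric, commute within each context, and satisfy the four constraints. However, $r_1r_2=-s_1s_2$. Each party answers by measuring the requested observables on their half of two EPR pairs. Alice chooses $w$ by adding a code bit to a fresh key bit.

Her answer on any context is uniform on its allowed set, and Bob agrees with her if his variable lies in that context. Otherwise the trace contains two row sums and one column sum, or the reverse. Every non-empty product of the three observables has trace zero, so the three bits are independent and uniform. The same holds under the cover, where they are linearly independent functions of the cells. The traces therefore have law exactly $P^{\otimes n}$ for every secret.

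In a delivery, Bob privately measures $r_1r_2$. The delivered parity agrees with his result if $w=1$ and disagrees if $w=2$. So each session reveals its code bit with probability $1/3$, and erasure coding finishes the proof. ∎

## V. Every rational exponent

A covert attack can afford an alarm probability of about $1/n$ per session. Classically, this allows the two parities to differ with probability $O(1/n)$. We will build constraint systems in which entanglement allows them to differ with probability of order $n^{-\gamma}$, and no more.

### A. Approximate relations

Let $\mathfrak F$ be the complex $*$-algebra freely generated by a self-adjoint involution for each variable of $\Gamma$. For $a\in\mathbb F_2^c$ put
$$\Pi_{c,a}=\prod_{v\in c}\tfrac12\bigl(1+(-1)^{a_v}v\bigr),$$
with the factors in a fixed order. Let $\mathfrak A(\Gamma)$ be the quotient of $\mathfrak F$ in which variables of a common context commute and $\Pi_{c,a}=0$ for $a\notin R_c$. This quotient is purely algebraic, so it may contain self-adjoint nilpotents. Solutions of $\Gamma$ correspond to unital homomorphisms $\mathfrak A(\Gamma)\to\mathbb C$. For forked $\Gamma$ we write $U_w=\prod_{v\in c_w}v$.

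A *strategy for $\Gamma$* consists of a shared pure state $\psi$, a projective measurement for Alice with outcomes $a\in\mathbb F_2^c$ for each context $c$, and a self-adjoint involution $B_v$ for Bob for each variable $v$. Its *defect* $\varepsilon$ is the largest probability, over $c$ and $v\in c$, that $a\notin R_c$ or that $a_v$ differs from Bob's outcome.

For $0<\gamma\le1$, let $\mathfrak J_\gamma$ be the set of $r\in\mathfrak F$ for which there is a constant $C$ such that every strategy satisfies
$$\|r(B)\psi\|^2\le C\varepsilon^\gamma.$$

**Lemma 9.** *The set $\mathfrak J_\gamma$ is a two-sided ideal containing the defining relations of $\mathfrak A(\Gamma)$, so it may be regarded as an ideal of $\mathfrak A(\Gamma)$. If $\tau\in\mathfrak A(\Gamma)$ is self-adjoint and $\tau^m=0$, then $\tau^j\in\mathfrak J_{j/m}$ for $1\le j\le m$.*

*Proof.* Let $A_{c,v}$ be Alice's observable for $a_v$ in context $c$, so that $\|A_{c,v}\psi-B_v\psi\|\le2\sqrt\varepsilon$. Closure under linear combinations and left multiplication is clear. For right multiplication, $\|r(B)\|$ is bounded independently of the strategy, so
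$$\|r(B)B_v\psi\|\le\|A_{c,v}\,r(B)\psi\|+O(\sqrt\varepsilon)=\|r(B)\psi\|+O(\sqrt\varepsilon).$$

For fixed $c$ the $A_{c,v}$ commute. So if $r$ involves only variables of $c$, then (1) gives
$$r(B)\psi=r(A_c)\psi+O(\sqrt\varepsilon).\tag{3}$$
The right side is $O(\sqrt\varepsilon)$ for each defining relation.

Finally, lift $\tau$ to a self-adjoint element of $\mathfrak F$. Jensen's inequality for the spectral measure of $\tau(B)$ gives
$$\|\tau(B)^j\psi\|^2\le\|\tau(B)^m\psi\|^{2j/m}=O(\varepsilon^{j/m}).\qquad∎$$

The next lemma turns such an estimate into a bound on all attacks, including those which keep quantum memory between sessions.

**Lemma 10.** *If $\Gamma$ is forked and $U_1-U_2\in\mathfrak J_\gamma$, then on $\mathcal C_\Gamma$ we have $\ell^*_\delta(n)=O(n^{1-\gamma}\log n)$.*

*Proof.* First consider a single session with alarm probability $\varepsilon$. Purify the state on Alice's side and dilate the measurements. This gives a strategy for $\Gamma$ of defect $O(\varepsilon)$, together with a measurement for $\star$. Let $W_w$ be Alice's projection for choosing $w$, and let $A$ be her observable for the parity of her answer to $\star$.

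By the fork checks, on the vector $W_w\psi$ her observable for $a_v$ agrees with $B_v$ up to $O(\sqrt\varepsilon)$, for each $v\in c_w$. By (1), $AW_w\psi=U_w(B)W_w\psi+O(\sqrt\varepsilon)$. Summing over $w$ gives
$$A\psi-U_1(B)\psi=W_2\,(U_2-U_1)(B)\psi+O(\sqrt\varepsilon)=O(\varepsilon^{\gamma/2}).$$
The operator $U_1(B)$ is unitary. So the measurement $\frac12(1\pm\operatorname{Re}U_1(B))$ on Bob's side predicts the parity with error
$$\tfrac14\|A\psi-U_1(B)\psi\|^2\le C\varepsilon^\gamma,$$
where $C$ depends only on $\Gamma$. Put $\omega(\varepsilon)=h(C\varepsilon^\gamma)$. This function is concave and non-decreasing, and $\omega(0)=0$.

Now take an attack counted by $\ell^*_\delta(n)$, with a uniform secret $K$. After each session tell Bob whether it caused an alarm, and stop at the first alarm. He still guesses correctly with probability at least $1-2\delta$. Let $\pi_i$ be the probability that session $i$ is run, and $\varepsilon_i$ the probability that it causes the first alarm. Then $\sum_i\varepsilon_i\le1$.

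Bob's questions are independent of $K$ and of what he already holds. Hence $I(K;B)$ grows only through announcements and deliveries. The announcements contribute at most $\log(n+1)$ in total.

In a delivery, Bob's actions do not affect the parity, so we may hand it to him before he acts. Apply the single-session bound to the state conditioned on session $i$ being run, with $K$ included in Alice's memory. It shows that the delivery contributes at most $\pi_i\,\omega(\varepsilon_i/\pi_i)\le\omega(\varepsilon_i)$. By concavity,
$$I(K;B)\le\log(n+1)+n\,\omega(1/n)=O(n^{1-\gamma}\log n),$$
and (2) completes the proof. ∎

### B. Hiding a constraint system

The systems we want to use have no solutions, so innocent classical users cannot run them. We therefore add a switch which turns the constraints off, and then conceal the position of the switch from the auditor.

Call $\Gamma$ *marked* if it has two distinguished variables $u_1,u_2$ such that $\{u_1\}$ and $\{u_2\}$ are unconstrained contexts. A strategy for a marked system has *contrast* $\eta$ if:

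- Alice's outcomes on $\{u_1\}$ and $\{u_2\}$ are both unbiased;
- her outcome on $\{u_1\}$ always agrees with Bob's measurement of $B_{u_1}$; and
- her outcome on $\{u_2\}$ disagrees with his measurement of $B_{u_1}$ with probability $\eta$.

**Proposition 11.** *From a marked system $\Gamma$ with no solution, one can compute a forked system $\widehat\Gamma$ and a rational cover for $\mathcal C_{\widehat\Gamma}$ with the following properties.*

1. *There is a (non-unital) $*$-homomorphism $\iota:\mathfrak A(\Gamma)\to\mathfrak A(\widehat\Gamma)$ with $\iota(u_1-u_2)=U_1-U_2$.*
2. *$\ell_\delta(n)=O(\log n)$.*
3. *There is $\kappa>0$ such that the following holds. If for all large $n$ the system $\Gamma$ has a strategy with defect at most $\kappa\delta/n$ and contrast $\eta_n$, where $n\eta_n\to\infty$, then $\ell^*_\delta(n)=\Omega(n\eta_n)$.*
4. *If the defects of strategies for $\Gamma$ are bounded away from zero, then $\ell^*_\delta(n)=O(\log n)$.*

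*Proof.* We first add the switch. Put a new variable $o$ into every context, and require the old constraint only when $o=1$. Add a further variable $u_0$ to the two contexts $\{o,u_w\}$, and require there that $u_w=u_0$ when $o=0$. Call the result $\Gamma^\circ$.

Next we hide the assignment. A *sharing* of a bit string is a triple of strings which sum to it. The system $\widehat\Gamma$ has three variables $v^1,v^2,v^3$ for each variable $v$ of $\Gamma^\circ$. For each context $c$ of $\Gamma^\circ$, write $a^l=(v^l)_{v\in c}$, and add variables encoding:

- an index $i\in\{1,\dots,|R_c|\}$;
- three lists $L^1,L^2,L^3$, each of $|R_c|$ elements of $\mathbb F_2^c$; and
- three strings $d^1,d^2,d^3\in\mathbb F_2^c$.

These variables and the $a^l$ form the *block* of $c$. The block has five contexts.

- For each two-element set $J\subset\{1,2,3\}$, one context contains $i$ and $(a^l,L^l,d^l)_{l\in J}$. It requires that $i$ is a valid index and that $d^l=a^l+L^l_i$ for $l\in J$.
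- One contains $L^1,L^2,L^3$, and requires every entry of their sum to lie in $R_c$.
- One contains $d^1,d^2,d^3$, and requires their sum to be zero.

Finally, add the unconstrained contexts $c_w=\{u_w^1,u_w^2,u_w^3\}$ for $w=1,2$.

An assignment $a\in R_c$ is *encoded* using a random key. The key supplies the first two shares of each variable, and for each block a uniform enumeration $L$ of $R_c$ and a uniform sharing of $L$. The assignment then determines the third shares, the index $i$ with $L_i=a$, and the $d^l$. All five constraints are satisfied.

On each of the five contexts, the law of the encoding does not depend on $a$. For the first three, two shares of $a$ and of $L$ are uniform and independent of the uniform index $i$, and these values determine the $d^l$. The fourth context does not involve $a$. The fifth holds a uniform sharing of zero.

For the cover, we encode the solution of $\Gamma^\circ$ in which $u_0=u_1=u_2$ is a uniform bit and all other variables, including $o$, are zero.

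*Part 1.* In $\mathfrak A(\Gamma^\circ)$ the projection $e=(1-o)/2$ is central. The map $r\mapsto er$ is a $*$-homomorphism from $\mathfrak A(\Gamma)$, and $e(u_1-u_2)=u_1-u_2$.

Any two variables in a block share a context, so each block generates a commutative subalgebra of $\mathfrak A(\widehat\Gamma)$. Every assignment satisfying its five constraints has
$$a^1+a^2+a^3=(L^1+L^2+L^3)_i\in R_c.$$
Hence $v\mapsto\hat v=v^1v^2v^3$ defines a $*$-homomorphism $\mathfrak A(\Gamma^\circ)\to\mathfrak A(\widehat\Gamma)$. Let $\iota$ be the composite.

*Part 2.* A solution of $\widehat\Gamma$ gives a homomorphism $\chi:\mathfrak A(\widehat\Gamma)\to\mathbb C$. Since $\Gamma$ has no solution, $\chi\circ\iota=0$, and so $\chi(U_1)=\chi(U_2)$. Apply Lemma 7 and Theorem 3.

*Part 3.* Each session uses a fresh key and a fresh copy of a strategy for $\Gamma$ with defect $\varepsilon$ and contrast $\eta$. Both parties set $o=1$ and $u_0=0$.

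When asked for a context in the block of $c$, Alice measures the corresponding context of $\Gamma$ and encodes the result. For $c_w$ she measures $\{u_w\}$ and returns its shares. On $\star$ she chooses $w$ by adding a code bit to a key bit, and answers as for $c_w$.

When asked for a share of $v$, Bob measures $B_v$ and returns that share. When asked for another variable in the block of $c$, he measures the $B_v$ for that context in turn and encodes the result. Both parties replace results outside $R_c$ by a fixed element of $R_c$.

By (3), $\Pi_{c,a}(B)\psi$ is within $O(\sqrt\varepsilon)$ of Alice's projection of $\psi$ onto the outcome $a$. Hence, when Bob's variable lies in Alice's context, they agree except with probability $O(\varepsilon)$. Otherwise he returns a single share of the other marked variable, which is uniform and independent of her answer, as it is under the cover. Her answer itself has exactly the cover law. The traces are thus independent, each within $O(\varepsilon)$ of $P$, and the attack is $\delta$-covert for suitable $\kappa$.

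In a delivery Bob measures $B_{u_1}$. If the delivered parity disagrees with his result, he knows that $w=2$, and so he learns the code bit. This happens with probability $\eta/6$ per session, whatever the code bit is. Erasure coding gives the claim.

*Part 4.* Let $\hat e=(1-\hat o)/2$, which represents $\iota(1)$. By part 1 and Lemmas 9 and 10, it suffices to show that $\hat e\in\mathfrak J_1$. Suppose not. Then there is a sequence of strategies for $\widehat\Gamma$ with $\hat e(B)\psi\ne0$ and $\sqrt\varepsilon/\|\hat e(B)\psi\|\to0$. Put $\psi'=\hat e(B)\psi/\|\hat e(B)\psi\|$, and write $\approx$ when a difference tends to zero along the sequence.

For a variable $v$ of $\Gamma$, let $\widetilde B_v=\hat v(B)$, which is unitary. By (1), Alice has a unitary $\widetilde A_v$ with $\widetilde A_v\psi=\widetilde B_v\psi+O(\sqrt\varepsilon)$. Since $\hat e$ commutes with $\hat v$ in $\mathfrak A(\widehat\Gamma)$, Lemma 9 gives $\widetilde A_v\psi'\approx\widetilde B_v\psi'$. If a polynomial $r$ vanishes in $\mathfrak A(\Gamma)$, then $r(\hat v)\hat e=\iota(r)=0$, so the same lemma gives
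$$r(\widetilde B)\psi'\approx0.\tag{4}$$

In particular $\widetilde A_v^2\psi'\approx\widetilde B_v^2\psi'\approx\psi'$. Round each eigenvalue $\lambda$ of these unitaries to the nearer of $\pm1$, which moves it by at most $|\lambda^2-1|$. We obtain self-adjoint involutions with $A'_v\psi'\approx B'_v\psi'\approx\widetilde B_v\psi'$.

Now play $\Gamma$ on $\psi'$. Bob measures $B'_v$, and Alice measures the $A'_v$ for her context in turn. By (1), the unnormalised state after outcomes $(a,b)$ is $\approx r(\widetilde B)\psi'$, for a polynomial $r$ which equals $\frac12(1+(-1)^bv)\Pi_{c,a}$ in $\mathfrak A(\Gamma)$. This element vanishes if $a\notin R_c$ or $a_v\ne b$. By (4), after dilating Alice's measurements we have strategies for $\Gamma$ with defect tending to zero, a contradiction. ∎

### C. Prescribing the order of vanishing

It remains to find a system in which a small rotation through $\theta$ costs one prescribed power of $\theta$ in defect and earns another in contrast.

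**Lemma 12.** *For integers $1\le j\le m$ there is a marked system $\Gamma$ with no solution such that:*

1. *for small $\theta>0$ it has a strategy with defect $O(\theta^{4m})$ and contrast $\Theta(\theta^{4j})$; and*
2. *there is a self-adjoint $\tau\in\mathfrak A(\Gamma)$ with $\tau^m=0$ such that $u_1-u_2$ lies in the ideal generated by $\tau^j$.*

*Proof.* Take two groups of indices, $\{0,0'\}$ and $\{1,\dots,2m\}$, and variables $X_i,Z_i,D_i$ for each index. Write $p_i=(1+D_i)/2$ and $q_i=(1-Z_i)/2$. Mark $u_1=Z_0$ and $u_2=D_0$. We impose the following relations.

**(R1)** Variables with different indices commute, and $X_iZ_i=-Z_iX_i$.

Thus $X_i$ and $Z_i$ are the Pauli operators of a qubit $i$. Let $\Psi_{ik}$ and $\Phi_{ik}$ be the projections of qubits $i,k$ onto $|01\rangle-|10\rangle$ and $|00\rangle+|11\rangle$ respectively. Let $G$ be the projection of qubits $0,1,\dots,2j$ onto $|1\,0^{2j}\rangle-|0\,1^{2j}\rangle$.

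**(R2)** For distinct $i,k$ in the same group, $(1+D_iD_k)\Psi_{ik}=0$ and $(1-D_iD_k)\Phi_{ik}=0$.

**(R3)** $p_0p_1\cdots p_{2j}\,G=0$.

**(R4)** $(p_1\cdots p_{2m})(q_1\cdots q_{2m})=0$.

These can be expressed by a constraint system. A context can make variables commute, or define a new variable as a Boolean function of commuting ones. In this way we name $\Psi_{ik}$ and $\Phi_{ik}$, which are functions of $Z_iZ_k$ and $X_iX_k$. We also name $G$, which is a function of the $Z_0Z_i$ and of $X_0X_1\cdots X_{2j}$. A relation $EF=0$ between named projections is a two-variable context which forbids $(1,1)$. For anticommutation we use the table of Section IV and impose, for $i\neq k$,
$$(Z_iZ_k)(X_iX_k)=-(Z_iX_k)(X_iZ_k).$$
Each product here is named as a product of commuting variables. Cancelling $Z_iX_i$ gives $Z_kX_k=-X_kZ_k$. Scalars $\pm1$ cannot anticommute, so $\Gamma$ has no solution.

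*Part 1.* Use actual qubits. For $1\le i\le 2m$, let $p_i$ project qubit $i$ onto $\cos\theta|0\rangle+\sin\theta|1\rangle$. For the indices $0$ and $0'$, use instead the small angle $\varphi$ with $\tan\varphi=\tan^{2j}\theta$.

Then (R1) holds. Relation (R2) holds because the $D_i$ in each group are copies of one real reflection. Relation (R3) holds because $\sin\varphi\cos^{2j}\theta=\cos\varphi\sin^{2j}\theta$. So the operators commute and satisfy the constraint in every context except the one expressing (R4). The two projections $E,F$ in that context have $\|EF\|=\sin^{2m}\theta$.

Alice and Bob share a maximally entangled state. Alice measures these operators and Bob measures their transposes. On the exceptional context Alice measures $E$ and then $F$. Since $\|[E,F]\|\le2\|EF\|$, the defect is $O(\theta^{4m})$. The contrast is $\sin^2\varphi=\Theta(\theta^{4j})$.

*Part 2.* By (R1), the $X_i$ and $Z_i$ generate a full matrix algebra. So $\mathfrak A(\Gamma)$ is the tensor product of that algebra with its commutant $\mathfrak B$. Each $D_i$ commutes with the Paulis of the other qubits, and hence
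$$D_i=b_i^I+X_ib_i^X+Y_ib_i^Y+Z_ib_i^Z$$
with self-adjoint coefficients in $\mathfrak B$. For $i\ne k$, the relation $D_iD_k=D_kD_i$ says that every coefficient of $D_i$ commutes with every coefficient of $D_k$.

Relation (R2) gives $(D_i+D_k)\Psi_{ik}=0$ and $(D_i-D_k)\Phi_{ik}=0$. The first equation says that $b_i^I=-b_k^I$ and that the other three coefficients agree. The second says that $b_i^Y=-b_k^Y$ and that the other three agree. Hence $b^I=b^Y=0$, while $b^X$ and $b^Z$ are constant on each group, and therefore commute with each other. So we may write
$$p_i=\begin{pmatrix}1-\tau&z\\z&\tau\end{pmatrix}\quad(1\le i\le2m),\qquad p_0=\begin{pmatrix}1-\tau'&z'\\z'&\tau'\end{pmatrix},$$
where $\tau,z,\tau',z'$ are commuting self-adjoint elements of $\mathfrak B$. Since $p_i^2=p_i$, we have $z^2=\tau(1-\tau)$.

Two matrix entries of (R4) read $\tau^{2m}=0$ and $z^{2m}=0$. The first makes $1-\tau$ invertible. The second says that $\tau^m(1-\tau)^m=0$, and so $\tau^m=0$.

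Taking the row $\langle x\,0^{2j}|$ of (R3) gives
$$(p_0)_{x1}(1-\tau)^{2j}=(p_0)_{x0}\,\tau^j(1-\tau)^j\qquad(x=0,1).$$
Thus $z'$ and $\tau'$ are multiples of $\tau^j$. So is $u_1-u_2=2\tau'Z_0-2z'X_0$. ∎

We can now prove the main theorem.

**Theorem 13.** *For every rational $\alpha\in[0,1]$ there is a two-round audited channel, with rational probabilities, whose classical exponent is $0$ and whose entangled exponent is $\alpha$. It satisfies*
$$\ell_\delta(n)=O(\log n),\qquad\ell^*_\delta(n)=O(n^\alpha\log n),$$
*and also $\ell^*_\delta(n)=\Omega(n^\alpha)$ if $\alpha>0$.*

*Proof.* The case $\alpha=1$ is Theorem 8. Otherwise write $\alpha=1-j/m$ with $1\le j\le m$, and apply Proposition 11 to the system of Lemma 12. The classical bound is part 2 of the proposition.

The element $\iota(\tau)$ is self-adjoint, its $m$th power is zero, and $U_1-U_2$ lies in the ideal generated by its $j$th power. By Lemma 9, $U_1-U_2\in\mathfrak J_{j/m}$. Lemma 10 now gives the upper bound.

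For the lower bound, let $\theta$ be a small enough multiple of $n^{-1/(4m)}$. The defect is then at most $\kappa\delta/n$ and the contrast is $\Theta(n^{-j/m})$. If $j<m$, part 3 of the proposition gives $\ell^*_\delta(n)=\Omega(n^{1-j/m})$. ∎

## VI. Non-computability of the entangled exponent

Without an auditor, one can decide whether the entangled capacity is zero, since by [1] it suffices to examine the finitely many classical strategies. With an auditor, one cannot even distinguish logarithmic from linear leakage. We use the following theorem of Slofstra, restated in our terminology.

**Theorem 14** ([22]). *Given a constraint system in which each constraint is a linear equation over $\mathbb F_2$, it is undecidable whether it has strategies of arbitrarily small defect.*

**Theorem 15.** *It is undecidable whether a given two-round audited channel with rational probabilities has $\ell^*_\delta(n)=O(\log n)$ or $\ell^*_\delta(n)=\Theta(n)$. This holds even under the promise that one of the two is the case and that $\ell_\delta(n)=O(\log n)$.*

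*Proof.* Take a linear constraint system. We can check whether it has a solution, and if it does then it has a strategy of defect zero. Otherwise mark it by adding two new unconstrained variables $u_1,u_2$, and apply Proposition 11. By part 2, $\ell_\delta(n)=O(\log n)$.

Any strategy extends to the new variables with the same defect and with contrast $1$: let $u_1$ be a shared uniform bit and $u_2$ its complement. So if the defect can be made arbitrarily small, part 3 gives $\ell^*_\delta(n)=\Theta(n)$. If it cannot, part 4 gives $\ell^*_\delta(n)=O(\log n)$. An algorithm distinguishing these cases would contradict Theorem 14. ∎

## VII. Conclusions

### A. Auditing and shared seeds

A classical proof that a system cannot be misused undetected need not hold against entangled users, even if every message is logged. Theorem 4 locates the weakness in correlation between innocent users which the auditor cannot see. It also suggests a defence. If all shared seeds are issued by the system, then they appear in the log and the innocent users need only private randomness. The entangled exponent then equals the classical one, and Theorem 3 computes it.

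### B. Further questions

We do not know whether the entangled exponent always exists, or which irrational values it can take. Our upper bounds assume that sessions run one after another, and it would be useful to extend them to interleaved sessions.

The systems of Theorem 13 were built for the purpose, and our attacks on them need increasingly accurate quantum operations as $n$ grows. The table of Theorem 8, on the other hand, needs only replicated data, spot checks, and two ways of computing one checksum. It would be interesting to know whether deployed protocols with these features contain channels of the same kind.
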